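\documentclass[10pt,reqno]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Corollary]{corollary}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Definition]{definition}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Lip}{\mathrm{Lip}(d_0,d_L)}
\newcommand{\Dense}{\mathcal{NN}_{\mathrm{dense}}(B,L,d_0,d_L)}

\title{Two Inputs Show That Dense Neural Networks\\ Are Not Universal Approximators}
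\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Rauchwerger, Jegelka and Levie that strongly dense ReLU networks of fixed depth fail to approximate some Lipschitz functions when the input dimension is large. The original proof combines the weak regularity lemma with a VC-dimension bound. We prove the full theorem in a few lines by comparing the outputs of the network at two inputs, using only the triangle inequality and the fact that ReLU is $1$-Lipschitz. The function that cannot be approximated is the first coordinate of the input. For depth $L$, weight bound $B\ge L+2$ and any input dimension $d_0>(B/(L+2))^L$, its distance from the class of strongly dense networks is exactly $\frac12\bigl(1-(B/(L+2))^L/d_0\bigr)$.
\end{abstract}

\section{Introduction}

ReLU networks of fixed depth approximate every continuous function on a cube, provided that both their width and their weights are free to grow \citep{Leshno1993}. Once the weights are constrained, the answer depends on the constraint. For example, ReLU networks of unbounded depth whose matrices have spectral norm at most one approximate all Euclidean $1$-Lipschitz maps \citep{Goujon2026}, while the analogous statement for the infinity norm is false \citep{Huster2018,Neumayer2023}.

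\citet{RJL2026} introduced a constraint that models dense connectivity: every neuron averages over the preceding layer, with uniformly bounded weights. Their main theorem says that such \emph{strongly dense} networks, of fixed depth and arbitrary width, are not universal approximators of Lipschitz functions in high input dimension. They represent a network as a kernel, compress it with a layered version of the weak regularity lemma \citep{Frieze1999}, and show that the compressed network has fewer parameters than a VC-dimension argument of \citet{Yarotsky2017} requires. The function that defeats the networks is not identified. We therefore ask: \textbf{Can the failure of universality be read directly from the forward pass?}

It can. Change one of the $d_0$ input coordinates from $0$ to $1$. Since the first layer averages over the coordinates, each of its neurons moves by $O(1/d_0)$. Each later layer multiplies the largest movement by at most a constant, whatever its width. For large $d_0$ the output thus barely moves, whereas the function $\x\mapsto x_1$ moves by $1$.

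The closest earlier work concerns networks with bounded matrix norms. \citet[Theorem~3.2]{Jiao2023} use Rademacher complexity to prove a width-independent lower bound for approximating Lipschitz functions in dimension at least three. \citet[Theorem~1]{Huster2018} bound the total variation of the derivative of a ReLU network along a line by twice the product of the infinity norms of its matrices. \citet[Section~3.2]{Neumayer2023} deduce non-universality when these norms are at most one. Their reasoning works for any fixed bound on the product, so it also yields the theorem of \citet{RJL2026}, even in every dimension. This is the shortest earlier route that we know of. It requires a second-order seminorm, an analysis of how ReLU changes that seminorm, an induction over the layers, lower semicontinuity under uniform limits, and an oscillating target. Of these steps we keep only the induction, and apply it to the difference of two activation vectors. The resulting estimate is the familiar layer-by-layer Lipschitz bound \citep{Szegedy2014}, with a mixed norm on the first layer as in \citet{Anil2019}. Our observation is that, with the $\ell_1$ norm on the input, this estimate already proves the theorem.

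\textbf{Contributions.}
\begin{enumerate}[noitemsep, topsep=2pt, leftmargin=*]
\item We prove the main theorem of \citet{RJL2026} at full strength (Corollary~\ref{cor:original}), through a statement with an explicit target and a weaker condition on the dimension (Theorem~\ref{thm:main}). Appendix~\ref{app:main} contains the entire proof, which uses no outside result.
\item We add two complements, on which that proof does not depend. The error bound is attained (Proposition~\ref{prop:sharp}), and using more than two inputs gives an explicit bound in the remaining low dimensions (Proposition~\ref{prop:low}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}
The setting and notation are those of \citet{RJL2026}. We write $[k]=\{1,\dots,k\}$ and $\e_1=(1,0,\dots,0)$. For a vector $\bu$, we write $\norm{\bu}_1=\sum_j|u_j|$ and $\norm{\bu}_\infty=\max_j|u_j|$.

\paragraph{Forward Propagation.}
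Fix a depth $L\ge2$, an input dimension $d_0$, an output dimension $d_L$, and a hidden width $d_1=\dots=d_{L-1}=d$. Weights $W^{(\ell)}\in\R^{d_\ell\times d_{\ell-1}}$ and biases $b^{(\ell)}\in\R^{d_\ell}$ determine the activations $\bh^{(0)}(\x)=\x$ and
\begin{equation}\label{eq:forward}
\bh^{(\ell)}_i(\x)=\sigma_\ell\Biggl(\frac{1}{(L+2)\,d_{\ell-1}}\sum_{j=1}^{d_{\ell-1}}\Bigl(W^{(\ell)}_{ij}\,\bh^{(\ell-1)}_j(\x)+b^{(\ell)}_i\Bigr)\Biggr),
\qquad \ell\in[L],\ i\in[d_\ell].
\end{equation}
Here $\sigma_\ell(t)=\ReLU(t)=\max\{t,0\}$ for $\ell<L$, and $\sigma_L(t)=t$. The network computes $\Theta=\bh^{(L)}$.

\begin{definition}[$B$-Strongly Dense Networks]
For $B>0$, the class $\Dense$ consists of the networks \eqref{eq:forward}, of any hidden width $d$, all of whose weights and biases lie in $[-B,B]$.
\end{definition}

\citet{RJL2026} take $d$ to be a multiple of $d_0$ and $d_L$. This convention plays no role here, since our bounds and constructions hold at every width. Throughout, we abbreviate
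\[
C:=\frac{B}{L+2},\qquad \kappa:=\frac{C^L}{d_0}.
\]

\paragraph{Universal Approximation.}
The set $\Lip$ consists of the maps $f:[0,1]^{d_0}\to[-1,1]^{d_L}$ with $\norm{f(\x)-f(\y)}_\infty\le\norm{\x-\y}_\infty$ for all $\x,\y$. The error $\norm{f-\Theta}_\infty$ is the essential supremum of $\norm{f(\x)-\Theta(\x)}_\infty$ over the cube. As $f$ and $\Theta$ are continuous, it equals the maximum, so it controls the error at every point. A class of networks is a \emph{universal approximator} of $\Lip$ if, for each $f\in\Lip$, the infimum of $\norm{f-\Theta}_\infty$ over the class is zero.

\section{Sensitivity to a Single Input Channel}\label{sec:sensitivity}
A function in $\Lip$ may depend entirely on one input channel. Lemma~\ref{lem:sensitivity} says that in a strongly dense network, one channel can move the output by at most $\kappa$ as it ranges over $[0,1]$. The proof is in Appendix~\ref{app:main}.

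\begin{restatable}[Sensitivity Bound]{lemma}{Sensitivity}\label{lem:sensitivity}
Every $\Theta\in\Dense$ satisfies
\[
\norm{\Theta(\x)-\Theta(\y)}_\infty\le\kappa\,\norm{\x-\y}_1\qquad\text{for all }\x,\y\in\R^{d_0}.
\]
\end{restatable}

\paragraph{Where Is Denseness Used?}
Only the first layer needs small individual coefficients. The later layers enter through the absolute row sums of their normalized matrices, which are at most $C$, so they could equally be sparse. The biases may be arbitrary, and ReLU may be replaced by any $1$-Lipschitz activation.

\section{Implications for Approximation}\label{sec:implications}
We now apply the sensitivity bound to the inputs $\zero$ and $\e_1$. Theorem~\ref{thm:main} and Corollary~\ref{cor:original} are proved in Appendix~\ref{app:main}, and the two complements in Appendix~\ref{app:complements}.

\paragraph{A Coordinate Cannot Be Approximated.}
Let $f_1(\x):=(x_1,0,\dots,0)\in\R^{d_L}$, and note that $f_1\in\Lip$. Between $\zero$ and $\e_1$ this target changes by $1$, and a network changes by at most $\kappa$. The errors at the two inputs must make up the difference.

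\begin{restatable}[Two-Input Expressivity Bound]{theorem}{MainTheorem}\label{thm:main}
Let $L,d_0,d_L\in\N$ with $L\ge2$, and let $B>0$. Every $\Theta\in\Dense$ satisfies
\[
\norm{f_1-\Theta}_\infty\ge\frac{1-\kappa}{2}.
\]
In particular, if $d_0>(B/(L+2))^L$, then $\Dense$ is not a universal approximator of $\Lip$.
\end{restatable}

The original theorem is a special case. Its hypothesis involves an absolute constant $c$, chosen so that every thresholded ReLU architecture with $W$ parameters has VC-dimension at most $cW^2$. We need this constant only to reproduce the statement.

\begin{restatable}[Theorem of Rauchwerger, Jegelka and Levie]{corollary}{Original}\label{cor:original}
Suppose that $L\ge2$, $d_L\ge1$, $B\ge L+2$ and
\[
d_0\ge17\log_2\!\bigl(c^{1/2}L^3(L+2)^2d_L^4(2B)^{2L}\bigr)+17\cdot2^{14}(L+2)^2d_L^2(2B)^{2L}+306.
\]
Then the class $\Dense$ fails to be a universal approximator of $\Lip$.
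\end{restatable}

For $L=2$, $B=4$ and $d_L=1$, this hypothesis requires $d_0>17\cdot2^{30}$, while Theorem~\ref{thm:main} applies to every $d_0\ge2$.

\paragraph{Sharpness.}
Both the error bound and the dimension threshold in Theorem~\ref{thm:main} are optimal for the target $f_1$.

\begin{restatable}[Exact Error]{proposition}{Sharpness}\label{prop:sharp}
Let $B\ge L+2$. The distance from $f_1$ to $\Dense$ is $\frac12\max\{1-\kappa,0\}$, and the distance from any $f\in\Lip$ to this class is at most $\frac12$.
\end{restatable}

The worst-case error over $\Lip$ therefore tends to $1/2$ as $d_0\to\infty$, which is the error achieved by constant functions. The original proof gives the lower bound $1/16$.

\paragraph{Low Input Dimensions.}
When $\kappa\ge1$, a different target is needed. For $m\in\N$, let $z_m(t)$ be the distance from $t$ to $\frac2m\mathbb{Z}$, and put $f_m(\x):=(z_m(x_1),0,\dots,0)$. This zigzag lies in $\Lip$, and for $m=1$ it is the target above.

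\begin{restatable}[Every Input Dimension]{proposition}{LowDimension}\label{prop:low}
For all $m\in\N$ and $\Theta\in\Dense$,
\[
\norm{f_m-\Theta}_\infty\ge\frac1{2m}\Bigl(1-\frac{\kappa}{m}\Bigr).
\]
\end{restatable}

Any $m>\kappa$ gives non-universality with no condition on $d_0$. This qualitative conclusion, and the idea of exploiting oscillation along a line, come from \citet{Huster2018} and \citet{Neumayer2023}. Our proof replaces their total variation argument by an alternating sum over $m+1$ inputs. It also uses the standard splitting of a ReLU network into a difference of convex functions \citep{Zhang2018}, which we rederive.

\section{Conclusion}
The non-universality of strongly dense networks in high dimension is visible on one edge of the input cube. It is caused by the factor $1/d_0$ in the first layer, which a fixed number of bounded layers cannot undo. The compression theorem of \citet{RJL2026} is a separate result, which our argument neither uses nor recovers. For $d_0\le C^L$, we have bounded the worst-case error from below but have not determined it.

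\appendix

\section{Proof of the Expressivity Bound}\label{app:main}
We prove the sensitivity bound, evaluate it at two inputs, and check that the original hypothesis on $d_0$ implies ours. Recall that $C=B/(L+2)$ and $\kappa=C^L/d_0$.

\Sensitivity*
\begin{proof}
Put $\bu^{(\ell)}:=\bh^{(\ell)}(\x)-\bh^{(\ell)}(\y)$. In \eqref{eq:forward}, the map $\sigma_\ell$ is $1$-Lipschitz, the biases cancel in the difference of its arguments, and $|W^{(\ell)}_{ij}|\le B$. Hence, for every $\ell\in[L]$,
\[
\norm{\bu^{(\ell)}}_\infty\le\frac{C}{d_{\ell-1}}\,\norm{\bu^{(\ell-1)}}_1\le C\,\norm{\bu^{(\ell-1)}}_\infty.
\]
Using the first inequality for $\ell=1$ and both for $\ell=2,\dots,L$ gives $\norm{\bu^{(L)}}_\infty\le(C^L/d_0)\norm{\x-\y}_1$.
\end{proof}

\MainTheorem*
\begin{proof}
By the triangle inequality and Lemma~\ref{lem:sensitivity},
\[
1=\norm{f_1(\e_1)-f_1(\zero)}_\infty
\le2\norm{f_1-\Theta}_\infty+\norm{\Theta(\e_1)-\Theta(\zero)}_\infty
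\le2\norm{f_1-\Theta}_\infty+\kappa.
\]
If $d_0>C^L$, the resulting bound $(1-\kappa)/2$ is positive, and it does not depend on $\Theta$.
\end{proof}

\Original*
\begin{proof}
The architecture with one input, one hidden neuron and one output has four parameters and can give a point either label, so $c\ge1/16$. Thus $c^{1/2}L^3\ge2$, and the logarithm in the hypothesis is positive. It follows that $d_0>(2B)^{2L}>C^L$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Proofs of the Complements}\label{app:complements}

\Sharpness*
\begin{proof}
Theorem~\ref{thm:main} gives the lower bound for $f_1$. To attain it, let $a:=\min\{\kappa,1\}$ and take any hidden width. Fill the first column of $W^{(1)}$ with $aB/\kappa$. Fill $W^{(2)},\dots,W^{(L-1)}$ and the first row of $W^{(L)}$ with $B$. Set $b^{(L)}_1=(L+2)(1-a)/2$, and set all other parameters to zero. Every parameter lies in $[-B,B]$. On the cube, each neuron of hidden layer $\ell$ equals $(a/\kappa)C^\ell x_1/d_0$, so
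\[
\Theta(\x)=\Bigl(ax_1+\frac{1-a}{2},\,0,\dots,0\Bigr)
\qquad\text{and}\qquad
\norm{f_1-\Theta}_\infty=\frac{1-a}{2}.
\]
Now let $f\in\Lip$. The range of its $i$th coordinate is an interval of length at most $1$, with midpoint $\mu_i\in[-1,1]$. The network with output biases $(L+2)\mu_i\in[-B,B]$ and all other parameters zero is within $1/2$ of $f$.
\end{proof}

\LowDimension*
\begin{proof}
Let $\mathcal{K}(s)$ be the set of convex, nondecreasing, $s$-Lipschitz functions $[0,1]\to\R$. We claim that, for $\ell\in[L]$, each function $t\mapsto\bh^{(\ell)}_i(t\e_1)$ is a difference of two members of $\mathcal{K}(C^\ell/d_0)$. Write $w^\pm=\max\{\pm w,0\}$. A pre-activation in the first layer has the form $\beta+wt=(\beta+w^+t)-w^-t$ with $|w|\le C/d_0$. Applying ReLU preserves such a representation, because
\[
\ReLU(p-q)=\max\{p,q\}-q
\]
and $\mathcal{K}(s)$ is closed under maxima. A pre-activation in a later layer has the form
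\[
\beta+\sum_jw_j(p_j-q_j)
=\Bigl(\beta+\sum_j\bigl(w_j^+p_j+w_j^-q_j\bigr)\Bigr)-\sum_j\bigl(w_j^+q_j+w_j^-p_j\bigr),
\qquad\sum_j|w_j|\le C.
\]
If all $p_j,q_j$ lie in $\mathcal{K}(s)$, then both terms on the right lie in $\mathcal{K}(Cs)$. The claim follows by induction. In particular, $g(t):=\Theta(t\e_1)_1$ is a difference of two members of $\mathcal{K}(\kappa)$.

Consider the linear functional
\[
\Lambda(p):=\sum_{k=1}^m(-1)^{m-k}\delta_k(p),
\qquad
\delta_k(p):=p\Bigl(\frac km\Bigr)-p\Bigl(\frac{k-1}m\Bigr).
\]
For $p\in\mathcal{K}(\kappa)$ we have $0\le\delta_1(p)\le\dots\le\delta_m(p)\le\kappa/m$, so the alternating sum $\Lambda(p)$ lies in $[0,\kappa/m]$. Hence $|\Lambda(g)|\le\kappa/m$. Since $\delta_k(z_m)=(-1)^{k-1}/m$, we conclude that
\[
1=|\Lambda(z_m)|\le|\Lambda(z_m-g)|+|\Lambda(g)|\le2m\norm{f_m-\Theta}_\infty+\frac{\kappa}{m}.\qedhere
\]
\end{proof}

\end{document}
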